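\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.0in]{geometry}
\newcommand{\QED}{\hfill$\square$\medskip}
\begin{document}
\title{Additivity by Halving:\\ A Short Proof of the Corrected Associativity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knuth and Skilling found inference on the theorem that an associative, strictly increasing operation is addition on a regraded scale.
As printed, the theorem has counterexamples.
It holds exactly when there is no anomalous pair of values, a condition due to Alimov.
We give a short, self-contained proof of this sharp form, for values of any sign and without continuity, commutativity or inverses.
Counting units gives a scale that is additive to within 1, and measuring two copies at a time halves the error.
The product rule for ordered, associative, distributive operations and the solution of the variational equation then take a few lines each.
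\end{abstract}

\section{Introduction}

A foundation is easier to trust when its proof can be taken in at a glance.

In the foundation of Knuth and Skilling \cite{KS}, measure, probability and information all depend on the \emph{associativity theorem}, which derives addition from order and associativity.
Our aim is to reduce its proof to one observation about words of four letters.

The statement needs a correction first.
Writing one decimal numeral after another is associative and strictly increasing, yet $12\ne21$, so no change of scale makes it addition.
One must exclude \emph{anomalous pairs}: distinct values whose difference never builds up, under repetition, to one whole copy.
This condition is necessary as well as sufficient, so our proof covers every case in which the conclusion of \cite{KS} is true.

Section~\ref{Scene} describes the method and Section~\ref{Axioms} states the assumptions.
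Section~\ref{Measure} gives the rules for measure, and Section~\ref{Prob} those for probability and variation.
Section~\ref{Conclusions} compares the proof with its predecessors.
The main proof is in Appendix~A, and uses no outside result beyond elementary properties of the real numbers.

The corrected theorem is classical, going back to H\"older \cite{Holder} and Alimov \cite{Alimov}; see Fuchs \cite{Fuchs}.
Counting units is H\"older's method, and the doubling limit is that of Hyers \cite{Hyers}.
What we offer is a shorter way through: the halving lemma of Appendix~A needs no commutativity, and the same construction also supplies the Archimedean property.

\section{Setting the Scene}\label{Scene}

Suppose that we have a balance and many copies of a \textbf{\emph{unit}} weight.
We weigh an object by counting how many whole units it matches.
Extra units on both pans change nothing, and they let us weigh an object of negative weight in the same way.
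The count is additive except for a rounding error of at most~1.

For a better reading, we weigh two copies and divide by 2.
To see that this halves the error, we must relate two copies of the compound $xy$, namely $xyxy$, to two copies of $x$ combined with two of $y$.
Without commutativity these need not be equal. However,
\[
   xyxy \quad\text{lies between}\quad xxyy \quad\text{and}\quad yyxx ,
\]
and both ends obey the same estimate.
So the error does halve, and repetition removes it.

\section{Axioms}\label{Axioms}

Let $V$ be a non-empty set of real values, closed under a combination $\oplus$.
Closure corresponds to the unlimited supply of atoms allowed in \cite{KS}.
The two axioms of that paper are, for all $x,y,z\in V$,
\begin{align*}
 &\text{Axiom 1 (order):} && x<y \ \Longrightarrow\ x\oplus z<y\oplus z \ \text{ and }\ z\oplus x<z\oplus y,\\
 &\text{Axiom 2 (associativity):} && (x\oplus y)\oplus z=x\oplus(y\oplus z).
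\end{align*}
Here and in Appendix~A, $xy$ abbreviates $x\oplus y$, and $x^n$ is the combination of $n\ge1$ copies of $x$.
Following Alimov, we call $x<y$ an \textbf{\emph{anomalous pair}} if
\begin{equation}\label{anom}
   y^n<x^{n+1}\ \text{ for every } n, \qquad\text{or}\qquad y^{n+1}<x^n\ \text{ for every } n .
\end{equation}
The second alternative is the first with the order reversed.

\section{Measure}\label{Measure}

\subsection{Disjoint Arguments}

Assume axioms 1 and 2, and that no pair is anomalous.
The associativity theorem (Appendix~A) provides a strictly increasing regrade $\Theta$, unique up to a positive factor, with
\[
   \text{Sum rule:}\qquad \Theta(x\oplus y)=\Theta(x)+\Theta(y).
\]
In particular $\oplus$ is commutative.
A value that increases whatever it joins has positive grade, so a faithful valuation becomes a measure.

\subsection{Independence}

Adopt the additive grade, with positive values.
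The direct product $\otimes$ is associative and right-distributive over addition (axioms 3 and 4 of \cite{KS}).
We also take it to be strictly increasing in each argument, as Knuth and Skilling do when they apply the associativity theorem to it.
After a choice of unit, the product theorem (Appendix~B) gives
\[
   \text{Direct-product rule:}\qquad x\otimes t=x\cdot t .
\]

\section{Probability and Variation}\label{Prob}

Suppose that conditional values range freely over $(0,b]$ or $(0,\infty)$ and obey the sum rule in each context.
Passing a disjoint combination through an intermediate context shows that the chaining operator $\odot$ is right-distributive over addition.
If $\odot$ is associative and strictly increasing in each argument, Appendix~B applies again.
After a choice of unit, statements ${\tt x}\le{\tt y}\le{\tt z}$ obey
\[
   \text{Chain-product rule:}\qquad p({\tt x}\mid{\tt z})=p({\tt x}\mid{\tt y})\,p({\tt y}\mid{\tt z}).
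\]

Knuth and Skilling further require each differentiable term $H$ of a variational potential to satisfy $H'(x\cdot y)=\lambda(x)+\mu(y)$.
Granting that requirement, Appendix~C gives the form $A+Bm+C(m\log m-m)$, from which they obtain divergence, information and entropy by choosing the constants.

\section{Conclusions}\label{Conclusions}

\subsection{Summary}

Order and associativity alone give a non-decreasing additive grade on the values within range of a unit.
The absence of anomalous pairs enters only afterwards, to make that grade one-to-one and to bring every value within range.

\subsection{Commentary}

The argument in \cite{KS} proceeds by induction on the number of atom types.
It uses a repetition lemma, a separation into three sets, two kinds of assignment and an accuracy estimate.
None of these appears here.

The established route to the sharp theorem has several stages.
An induction places $(xy)^n$ between $x^ny^n$ and $y^nx^n$.
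From this one derives the Archimedean property, and then commutativity, with cases according to sign.
Binder \cite[Section 2]{Binder} gives a modern account of these steps, and Klazar \cite{Klazar} an exposition of commutativity.
The real scale must still be built after that, for example by forming the group of differences, showing it to be Archimedean, and proving H\"older's theorem.
Binder's own construction \cite[Lemma 3.6]{Binder} uses dyadic counts like ours, with commutativity already established.

The shortest related proof we know is for Archimedean ordered \emph{groups} \cite[Section 2.2.4]{Navas}, \cite[Section 3.1]{DNR}.
It also takes a limit of counts, and it also obtains commutativity at the end.
It needs the $n$-fold inequality and a convergence lemma for nearly additive sequences, and it starts with inverses and the Archimedean property in hand.
Levy \cite{Levy} constructs additive ratios for commensurable elements of positive ordered monoids without commutativity.

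Our proof needs only the case $n=2$ of that inequality, and its convergence is that of a geometric series.
There is no commutativity argument and no auxiliary group.
A single count serves all signs, and the Archimedean property follows by changing the unit.
Hyers' doubling is known to work whenever $xyxy=xxyy$ \cite{PVL}.
The point here is that, for monotone functions, order can stand in for that identity.

We claim no priority for noticing that \cite{KS} needs an extra hypothesis.
We recall the same point being made in an unpublished formalization project of Z.~Goertzel, for which we cannot give a precise reference.
The devices in Appendices B and C are standard in functional equations: symmetry combined with injectivity, familiar from the Go\l\k{a}b--Schinzel equation, and gaining smoothness from an antiderivative \cite{Aczel}.

\appendix

\section{Appendix A: Associativity Theorem}

\noindent{\bf Theorem:}
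\begin{center}
\fbox{\parbox{0.88\textwidth}{Let $\oplus$ obey axioms 1 and 2 on $V$.
There is a strictly increasing $\Theta:V\to\mathbb R$ with
\[
   x\oplus y=\Theta^{-1}\big(\Theta(x)+\Theta(y)\big)\qquad\text{for all }x,y\in V
\]
if and only if no pair is anomalous.
This $\Theta$ is unique up to a positive factor.}}
\end{center}

\subsection{Proof:}

If $\Theta$ exists and $x<y$, then $n\big(\Theta(y)-\Theta(x)\big)$ eventually exceeds both $\Theta(x)$ and $-\Theta(y)$, which rules out (\ref{anom}).
It remains to prove \emph{existence} and \emph{uniqueness}.

By axiom 1, a comparison is unchanged when a common prefix or suffix is attached or cancelled.
Thus, for any $u,v,w$, the value $uw$ compares with $u$ as $uwv$ does with $uv$, and hence as $wv$ does with $v$.
So $w$, attached on either side, raises every value, fixes every value, or lowers every value.
We call it \emph{positive}, \emph{null} or \emph{negative} accordingly.

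If all values are null, then $u=uv=v$ always, and $\Theta=0$ is the only solution.
Otherwise, reversing the order of $V$ and the sign of $\Theta$ if necessary, we may choose a positive unit $a$.
Then $a<a^2<a^3<\cdots$.

\subsection{Counting}\label{count}

Let $V_a$ be the set of values $x$ \emph{within range} of $a$, meaning that $a\le xa^q<a^p$ for some $p,q\ge1$.
Such an $xa^q$ falls between consecutive powers of $a$.
Since further $a$'s may be appended, some integer $k$ satisfies
\begin{equation}\label{N}
   a^{q+k}\ \le\ xa^q\ <\ a^{q+k+1}\qquad\text{for all large } q .
\end{equation}
Let $x,y\in V_a$ have such integers $k,l$.
If $x\le y$, then $a^{q+k}\le xa^q\le ya^q<a^{q+l+1}$, so $k\le l$.
Hence the count $N(x)=k$ is well defined and non-decreasing, with $N(a^n)=n$.
Whatever the order of $x$ and $y$, for large $q$,
\[
   a^{q+k+l}\ \le\ xa^{q+l}\ \le\ xya^q\ <\ xa^{q+l+1}\ <\ a^{q+k+l+2}.
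\]
So $xy\in V_a$, and $N(xy)$ is $k+l$ or $k+l+1$.

\subsection{Halving}\label{halve}

Call $f:V_a\to\mathbb R$ an \emph{$\epsilon$-grade} if it is non-decreasing and
\begin{equation}\label{err}
   0\ \le\ f(xy)-f(x)-f(y)\ \le\ \epsilon\qquad\text{for all }x,y\in V_a .
\end{equation}
We have just shown that $N$ is a $1$-grade.

\medskip\noindent{\bf Halving lemma.}
\emph{If $f$ is an $\epsilon$-grade, then $x\mapsto\frac12f(xx)$ is an $\frac\epsilon2$-grade.}

\medskip\noindent\emph{Proof.}
The new function is non-decreasing by axiom 1.
If $xy\le yx$, then
\[
   xxyy\ \le\ xyxy\ \le\ yxyx\ \le\ yyxx ,
\]
and otherwise all three inequalities reverse.
By (\ref{err}), the value of $f$ at each end lies between $f(xx)+f(yy)$ and $f(xx)+f(yy)+\epsilon$.
Therefore so does $f(xyxy)$. Divide by 2. \QED

By the lemma, $f_j(x)=2^{-j}N(x^{2^j})$ is a $2^{-j}$-grade for each $j\ge0$.
Putting $y=x$ in (\ref{err}) gives $0\le f_{j+1}-f_j\le2^{-j-1}$.
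Hence
\[
   \Theta=\lim_{j\to\infty}f_j
\]
exists, and is non-decreasing and additive on $V_a$, with $\Theta(a)=1$.

Let $\Phi$ be any non-decreasing additive function on $V_a$, and put $K=\Phi(a)$.
Applying $\Phi$ to (\ref{N}) gives $KN(x)\le\Phi(x)\le KN(x)+K$.
Replace $x$ by $x^{2^j}$, divide by $2^j$ and let $j\to\infty$ to obtain $\Phi=K\Theta$.

\subsection{End of Proof}

Assume now that no pair is anomalous.

\emph{$\Theta$ is strictly increasing on $V_a$.}
Suppose that $x<y$ have the same grade $\theta$.
Appending enough $a$'s to both, we may take $\theta>0$.
Then $\Theta(y^n)=n\theta<(n+1)\theta=\Theta(x^{n+1})$, so $y^n<x^{n+1}$ for every $n$.
This is an anomalous pair, a contradiction.

\emph{Every $x\in V$ lies in $V_a$.}
This is immediate if $a\le xa^2<a^3$.
Otherwise we use $x$ as the unit.
\begin{itemize}
\item If $xa^2\ge a^3$, then $x\ge a$, so $x<ax\le x^2<x^3$. Thus $x$ is positive and $a$ is within its range.
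\item If $xa^2<a$, then $xa$ is negative, so $xax<x$, so $ax$ is negative. Hence $x>ax^2>x^2$. In the reversed order, $x$ is positive and $a$ is within its range.
\end{itemize}
In both cases, what we have already proved gives a strictly increasing additive $\Phi$ on a set that contains $a$ and $x$ and is closed under $\oplus$.
(In the second case, change the sign of the grade.)
Since $a<a^2$, we have $\Phi(a)>0$.
Choose $q$ and then $p$ so that $\Phi(a)\le\Phi(x)+q\Phi(a)<p\Phi(a)$.
Then $a\le xa^q<a^p$, as required.

Thus $\Theta$ is strictly increasing and additive on all of $V$.
Any other such function is $K\Theta$ by Section~\ref{halve}, and necessarily $K>0$. \QED

\subsubsection*{\it Illustration}

Each finite stage has a known accuracy, $f_j\le\Theta\le f_j+2^{-j}$.
Let $\oplus$ be multiplication of positive numbers, with unit $a=10$.
Eight squarings of 2 give a number of 78 digits, so $\frac{77}{256}\le\Theta(2)\le\frac{78}{256}$.
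This is the old method of Napier and Briggs for finding $\log_{10}2$ by counting digits.

\subsection{The Extra Condition is Needed}

\noindent{\bf Theorem:}
Axioms 1 and 2 do not imply an additive regrade, even if every value is positive and within range of every other.
Nor do they if $V=\mathbb R$ and $\oplus$ is commutative.

\medskip\noindent{\bf Proof:}
On the positive integers, let $x\oplus y=10^{\ell(y)}\cdot x+y$, where $\ell$ counts decimal digits.
This is concatenation, so it is associative.
It is strictly increasing in each argument because $\ell$ is non-decreasing.
Longer numerals are larger, so every value is positive and within range of every other.
But $1\oplus2\ne2\oplus1$, so no additive function is one-to-one.

For the second claim, take integers $m,n$ and $s,t\in[0,1)$, and define
\[
   (m+s)\oplus(n+t)=m+n+1-(1-s)\cdot(1-t).
\]
Integer parts add and the complements of fractional parts multiply, so $\oplus$ is associative, commutative and strictly increasing.
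Now $n$ copies of $\frac32$ give $n+1-2^{-n}$, whereas $n+1$ copies of 1 give $n+1$.
The pair $1<\frac32$ is anomalous. \QED

The first example locates the gap in Section A.3.4 of \cite{KS}.
There $r$ copies of 1 lie below $u$ copies of 2 when $r/u\le1$, and above them when $r/u>1$.
The argument calls for a real $\delta$ strictly between these two families of ratios, and none exists.

\section{Appendix B: Product Theorem}

From here on, juxtaposition is ordinary multiplication.

\medskip\noindent{\bf Theorem:}
Let $P$ be a non-empty set of positive reals closed under addition, or an interval $(0,b]$.
Let $*$ be an associative operation on $P$, strictly increasing in each argument, with $(x+y)*t=x*t+y*t$ whenever $x,y,x+y,t\in P$.
Then $x*t=xt/C$ for a constant $C>0$.

\subsection{Proof:}

Fix $t$. The map $\phi(x)=x*t$ is strictly increasing and additive.
If $P$ is closed under addition, uniqueness in Appendix~A, applied to $(P,+)$, makes $\phi$ a multiple of the identity.
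If $P=(0,b]$, additivity gives $\phi(rb)=r\phi(b)$ for rational $r\in(0,1]$, and monotonicity extends this to real~$r$.
Either way $x*t=c(t)\,x$, where $c$ is positive and strictly increasing.

Associativity now reads $c(v*w)=c(v)\,c(w)$.
The right side is symmetric and $c$ is one-to-one, so $v*w=w*v$.
That is, $c(w)\,v=c(v)\,w$, so $c(t)/t$ is a constant $1/C$. \QED

Dividing all values by $C$ turns $*$ into plain multiplication and preserves the sum rule.

\section{Appendix C: Variational Theorem}

\noindent{\bf Theorem:}
If $H$ is differentiable on $(0,\infty)$ and $H'(xy)=\lambda(x)+\mu(y)$ for all $x,y>0$, then $H(m)=A+Bm+C(m\log m-m)$ for constants $A,B,C$.

\subsection{Proof:}

Put $B=H'(1)$, $G(m)=H(m)-Bm$ and $h=G'$.
The hypothesis gives $H'(xy)+H'(1)=H'(x)+H'(y)$, that is, $h(xy)=h(x)+h(y)$.
So $G(xy)/y-G(x)-xh(y)$ has zero derivative in $x$.
Equating its values at $x=1$ and $x=2$ gives
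\[
   h(y)=\frac{G(2y)-G(y)}{y}-G(2)+G(1),
\]
which shows that $h$ is differentiable.
Differentiating $h(xy)=h(x)+h(y)$ at $x=1$ now gives $yh'(y)=C$, where $C=h'(1)$.
Since $h(1)=0$, we have $h(y)=C\log y$, and integration yields $H$. \QED

\end{document}
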